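# NEGATIVE INERTIA ALONE ACCELERATES SUBGRADIENT EXTRAGRADIENT AND MANN ALGORITHMS FOR MONOTONE EQUILIBRIUM PROBLEMS AND NONEXPANSIVE FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inertial algorithm applies its basic step at the point $x_n+\theta_n(x_n-x_{n-1})$. This paper asks whether the choice of $\theta_n$ can improve the order $N^{-1/2}$ of the residual after $N$ iterations. For monotone equilibrium problems of Lipschitz type in real Hilbert spaces, we prove that the inertial subgradient extragradient algorithm with a constant admissible step size attains the optimal last-iterate order $1/N$. The inertial parameters are prescribed in advance and lie in an arbitrarily small neighborhood of $-1$. No anchor or correction term is used. The same holds for the inertial proximal algorithm and for the inertial Mann iteration of a nonexpansive mapping. In contrast, nonnegative inertia with bounded step sizes cannot improve the order $N^{-1/2}$. If $\theta_n\in[-1,\bar\theta]$ with $0\le\bar\theta<1$, and admissible step sizes may grow by a factor $1+\zeta\le 2$ per iteration, then the optimal order of the best residual is exactly $1/(\sqrt N+\zeta N)$. An accelerated $R$-linear rate is obtained under an error bound.

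**Keywords.** Equilibrium problem; Fixed point problem; Inertial method; Optimal convergence rate; Subgradient extragradient method.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $f:\mathscr H\times\mathscr H\to\mathbb R$ vanish on the diagonal. The equilibrium problem of Blum and Oettli [1] reads
$$\text{find }x^*\in C\text{ such that }f(x^*,y)\ge0,\quad\forall y\in C.\tag{EP}$$
Its solution set is denoted by $\mathrm{EP}(f)$. Standard methods for it descend from the extragradient method [2, 3] and from the subgradient extragradient method [4], whose second subproblem is posed on a half-space.

Following Polyak [5] and Alvarez and Attouch [6], many authors apply these methods at the inertial point $w_n=x_n+\theta_n(x_n-x_{n-1})$. Tan, Cho and Yao [7] combined this idea with non-monotonic step sizes and a rescaled second step. They proved strong convergence for anchored versions of their scheme, and linear convergence for the version without an anchor under strong pseudomonotonicity. Their evidence that inertia and step size growth give acceleration is numerical. This leads to the following question.

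*Can the inertial parameters and the step sizes of [7, Algorithm 3.4] be chosen so that its order of convergence on monotone problems improves?*

The order to be improved is $N^{-1/2}$. It is the tight order of the last-iterate residual of the extragradient method for monotone variational inequalities, and a broad class of stationary methods cannot beat it [8, 9]. The optimal order for deterministic methods is $1/N$ [10, 11]. The known ways to reach it change the iteration, by an anchor [10, 12] or a correction term [13, 14], or use proximal parameters that tend to infinity [15]. Negative momentum has been used to stabilize bilinear games [16]. Recently, Wu, Zheng, Cai and Luo [17] obtained nearly optimal rates from non-monotonic step sizes alone, for unconstrained biaffine problems. To our knowledge, it has not been shown that a single inertial term with bounded step sizes can improve the exponent $1/2$ on general monotone problems.

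In this paper, we answer the question for monotone bifunctions of Lipschitz type.

1. With a constant admissible step size, inertial parameters arbitrarily close to $-1$ give the last-iterate order $1/N$ (Theorem 3.1).
2. With bounded step sizes, no choice of $\theta_n\ge0$ improves the order $N^{-1/2}$, even if the choice depends on the problem (Theorem 3.4).
3. Suppose that $\theta_n\in[-1,\bar\theta]$ with $0\le\bar\theta<1$, and that admissible step sizes satisfy $\lambda_{n+1}\le(1+\zeta)\lambda_n$ with $\zeta\in[0,1]$. Then the optimal order of the best residual is $1/(\sqrt N+\zeta N)$ (Corollary 3.2). In particular, the parameters in the first result must pass below $-1$.

The idea is as follows. For $\theta_n=-1$, the even and odd iterates form two independent trajectories. A small periodic perturbation of $\theta_n$ makes them move at different speeds, while monotonicity keeps the pair stable. A weak coupling then averages positions belonging to different times, which damps slow rotations. Averaging a fast and a slow sequence also underlies the Lookahead method [18]. Our nonlinear analysis adapts the doubling of variables from semigroup theory [19] and a comparison of trajectories with resolvents in the spirit of [20].

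The paper is organized as follows. Section 2 collects the tools. Section 3 contains the algorithm, the upper bounds and the lower bounds. Section 4 treats variational inequalities, monotone inclusions and fixed point problems, and Section 5 concludes the paper.

## 2. PRELIMINARIES

We identify a set-valued operator $B$ with its graph. By Minty's theorem, a monotone operator $B$ is maximal monotone if and only if $I+B$ is onto. In that case, $J_{hB}=(I+hB)^{-1}$ and $I-J_{hB}$ are nonexpansive on $\mathscr H$ for all $h>0$; see [21].

**Lemma 2.1** ([21]). *Let $D$ be nonempty, closed and convex, let $g$ be convex and continuous, and let $x$ minimize $g+\frac12\|\cdot-w\|^2$ on $D$. Then $g(z)-g(x)\ge\langle w-x,z-x\rangle$ for all $z\in D$.*

**Lemma 2.2** ([22, Lemma 2.12]). *Let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. Assume that $f$ is convex and lower semicontinuous in its second variable, and upper semicontinuous along segments in its first variable. Then, for each $x\in\mathscr H$, there is $z\in C$ with $f(z,y)\ge\langle x-z,y-z\rangle$ for all $y\in C$.*

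Part (ii) of the next lemma belongs to the theory of enlargements [23].

**Lemma 2.3.** *Let $B$ be maximal monotone.*

*(i) If $(z,v)\in B$, then $\|x-J_{hB}x\|\le\|x-z\|+2h\|v\|$.*

*(ii) If $\langle g-v,y-z\rangle\ge-\alpha$ and $\langle g'-v,y'-z\rangle\ge-\alpha'$ for all $(z,v)\in B$, then $\langle g-g',y-y'\rangle\ge-2(\alpha+\alpha')$.*

*Proof.* For (i), note that $I-J_{hB}$ maps $z+hv$ to $hv$. For (ii), let $\bar g,\bar y$ be the midpoints and choose $(z,v)\in B$ with $z+v=\bar y+\bar g$. Adding the two inequalities gives $-\alpha-\alpha'\le-2\|\bar y-z\|^2+\frac12\langle g-g',y-y'\rangle$. $\square$

**Lemma 2.4.** *Let $F\ge0$ be Lipschitz on $[0,u]$ and satisfy $FF'\le\psi+F\varphi$ almost everywhere, with integrable $\psi,\varphi\ge0$. Then $F(u)\le F(0)+(2\int_0^u\psi)^{1/2}+\int_0^u\varphi$.*

*Proof.* For $\alpha>0$, put $Y(t)^2=\alpha+F(0)^2+2\int_0^u\psi+2\int_0^tF\varphi$. Then $F\le Y$, and hence $Y'\le\varphi$. Integrate and let $\alpha\to0$. $\square$

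## 3. MAIN RESULTS

We assume that the bifunction satisfies the following conditions.

(A1) $f(x,y)+f(y,x)\le0$ for all $x,y\in C$, and $\mathrm{EP}(f)\ne\emptyset$.

(A2) There is $c>0$ such that $f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|^2+c\|y-z\|^2$ for all $x,y,z\in\mathscr H$.

(A3) $f(x,\cdot)$ is convex and continuous on $\mathscr H$ for every $x\in\mathscr H$.

(A4) $f(\cdot,y)$ is upper semicontinuous along segments of $C$ for every $y\in C$.

### 3.1. The Algorithm 3.1 and its basic inequality

The following scheme is [7, Algorithm 3.4] with its parameters left free.

---

**Algorithm 3.1**

**Initialization:** Choose $x_0,x_1\in\mathscr H$ and sequences $\theta_n\in\mathbb R$, $\lambda_n>0$, $\delta_n>0$. Put $h_n=\delta_n\lambda_n$.

**Step 1.** Compute
$$w_n=x_n+\theta_n(x_n-x_{n-1}).\tag{3.1}$$

**Step 2.** Compute $y_n=\arg\min_{y\in C}\{\lambda_nf(w_n,y)+\frac12\|w_n-y\|^2\}$. Choose a subgradient $u_n$ of $f(w_n,\cdot)$ at $y_n$ such that $w_n-\lambda_nu_n-y_n$ is normal to $C$ at $y_n$.

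**Step 3.** Compute $x_{n+1}=\arg\min_{y\in T_n}\{h_nf(y_n,y)+\frac12\|w_n-y\|^2\}$, where
$$T_n=\{y\in\mathscr H:\langle w_n-\lambda_nu_n-y_n,y-y_n\rangle\le0\}\supseteq C.$$

Set $n:=n+1$ and return to Step 1.

---

The step sizes are called *admissible* if the following condition holds for some fixed $\mu\in(0,1)$.

(C1) $2c\lambda_n\le\mu$ and $\delta_n=\delta\in(0,2/(1+\mu))$ for all $n$.

Define $B_f=\{(z,v):z\in C,\ f(z,y)\ge\langle v,y-z\rangle\ \forall y\in C\}$. This operator is monotone by (A1) and maximal by Lemma 2.2. Its zeros form $\mathrm{EP}(f)$. Put
$$\rho_n^2=\|w_n-y_n\|^2+\|x_{n+1}-y_n\|^2.$$
The next lemma is the computation of [7, Lemma 3.2] with an arbitrary comparison point.

**Lemma 3.1.** *Assume (A1)–(A4) and (C1). Let $B=B_f$ and $\kappa=\min\{\delta,2-\delta\}-\delta\mu>0$. Then*
$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2-2h_n\langle v,y_n-z\rangle-\kappa\rho_n^2,\quad\forall(z,v)\in B.\tag{3.2}$$

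*Proof.* Lemma 2.1 and $x_{n+1}\in T_n$ give, respectively,
$$h_n(f(y_n,z)-f(y_n,x_{n+1}))\ge\langle w_n-x_{n+1},z-x_{n+1}\rangle,$$
$$\lambda_n(f(w_n,x_{n+1})-f(w_n,y_n))\ge\langle w_n-y_n,x_{n+1}-y_n\rangle.$$
Add $\delta$ times the second inequality to the first and use (A2). This yields
$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2+2h_nf(y_n,z)-\delta(1-\mu)\rho_n^2+(\delta-1)\|w_n-x_{n+1}\|^2.$$
Finally, $\|w_n-x_{n+1}\|^2\le2\rho_n^2$ and $f(y_n,z)\le-f(z,y_n)\le-\langle v,y_n-z\rangle$. $\square$

The upper bounds use only (3.1) and (3.2). We therefore fix any maximal monotone operator $B$ with a zero $p$, and any $\kappa\in(0,1]$. We call $\{x_n\}$ an *inertial $\kappa$-sequence* if (3.1) and (3.2) hold for some points $y_n$ and lengths $h_n>0$. For a reference length $h>0$, put
$$\operatorname{res}(x)=\|x-J_{hB}x\|,\qquad R=\max\{\|x_0-p\|,\|x_1-p\|\}.$$

Let $g_n=(w_n-x_{n+1})/h_n$. Expanding the squares in (3.2) gives
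$$\langle g_n-v,y_n-z\rangle\ge-\rho_n^2/(2h_n),\quad\forall(z,v)\in B.\tag{3.3}$$
For $z=J_{h_nB}w_n$ and $v=(w_n-z)/h_n$, inequality (3.2) gives $\|w_n-z\|^2+\kappa\rho_n^2\le2\rho_n\|w_n-z\|$. Hence
$$\tfrac\kappa2\rho_n\le\|w_n-J_{h_nB}w_n\|\le2\rho_n.\tag{3.4}$$
Thus the resolvent residual is equivalent to the residual computed by the algorithm.

### 3.2. Cycles of twelve iterations

Replacing $B$ by $6hB$ and $h_n$ by $h_n/(6h)$, we may assume in the proofs of the upper bounds that $h=1/6$. In this subsection and the next, $M$ and the constants in $O(\cdot)$ depend only on $\kappa$ and may change from line to line.

**Definition 3.1.** A *pattern* with *defect* $e\in[0,1/4]$ and *split* $\zeta\in(0,1/2]$ consists of marks $m_0,\dots,m_{12}\in[0,1]$ and lengths $h_1,\dots,h_{12}\in[1/12,1/4]$ with the following properties.

(i) $m_0=m_{12}=0$ and $m_1=m_{11}=1$. Moreover, $m_i\ge1-e$ for odd $i$, and $m_i\le e$ for even $i$.

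(ii) With $\Delta_i=m_i-m_{i-1}$ and
$$a_i^P=\frac{1-m_{i-1}}{\Delta_i},\quad a_i^Q=-\frac{m_{i-1}}{\Delta_i},\quad\gamma_i^P=h_ia_i^P(1-m_i),\quad\gamma_i^Q=-h_ia_i^Qm_i,$$
one has
$$a^P:=\sum_ih_ia_i^P=1+\zeta,\qquad a^Q:=\sum_ih_ia_i^Q=1-\zeta,\qquad\sum_i\gamma_i^P=\sum_i\gamma_i^Q=0.$$

**Lemma 3.2.** *(i) For each $\zeta\in(0,1/2]$, there is a pattern with defect $0$, split $\zeta$ and $h_i=(1-(-1)^i\zeta)/6$.*

*(ii) For each sufficiently small $e>0$, there is a pattern with defect $e$, split $\zeta\ge e^2/M$ and $h_i=1/6$ for all $i$.*

*Proof.* For (i), let the marks alternate between $0$ and $1$.

For (ii), put $\chi(t)=t^3/((1-t)(1-2t))$. Along the closed path $0,1,t,1-t,0$, direct computation gives
$$\sum\frac{m_{i-1}m_i}{\Delta_i}=\sum\frac{(1-m_{i-1})(1-m_i)}{\Delta_i}=\chi(t),\qquad\sum\frac1{\Delta_i}=\frac{2\chi(t)}t.$$
Reversing the path changes the sign of all three sums. Take $t=e/2$ and define $t'\in(0,1/2)$ by $\chi(t')=2\chi(t)$. Then $t'/t\to2^{1/3}$ as $e\to0$. Use the marks
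$$0;\quad1,\ t,\ 1-t,\ 0;\quad1,\ t,\ 1-t,\ 0;\quad1-t',\ t',\ 1,\ 0.$$
Both sums of the $\gamma_i$ vanish. Since $h_i(a_i^P+a_i^Q)=h_i+\gamma_i^P-\gamma_i^Q$, we have $a^P+a^Q=2$. Since $a_i^P-a_i^Q=1/\Delta_i$, the split is $\frac13\chi(t)(1/t-1/t')$, which is positive and of order $e^2$. $\square$

Given a pattern and $\varepsilon\in(0,1/2]$, a *cycle* consists of twelve iterations with the lengths $h_1,\dots,h_{12}$ and the inertial parameters
$$-(1-\varepsilon),\quad\frac{\Delta_2}{\Delta_1},\quad\dots,\quad\frac{\Delta_{11}}{\Delta_{10}},\quad(1-\varepsilon)\frac{\Delta_{12}}{\Delta_{11}}.\tag{3.5}$$
All these parameters equal $-1+O(e+\varepsilon)$. They belong to $[-1,0]$ if $e=0$.

Consider consecutive cycles $k=0,1,\dots$ with the same pattern and the same $\varepsilon$. The *state* $(P_k,Q_k)$ is the pair $(x_{n-1},x_n)$ at the start of cycle $k$. We write $g_{k,i}$, $\rho_{k,i}$, and so on, for the quantities of its $i$th iteration. For $Y\in\{P,Q\}$, put
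$$\pi_i^Y=\frac{h_ia_i^Y}{a^Y},\qquad G_k^Y=\sum_i\pi_i^Yg_{k,i},\qquad d_k=P_k-Q_k,$$
$$\omega_k^2=\sum_i\rho_{k,i}^2+\varepsilon^2\|d_k\|^2,\qquad q_k=\frac\kappa4\sum_i\rho_{k,i}^2+\varepsilon\|d_k\|^2.$$
Then $\|G_k^Y\|\le M\omega_k$ and $\omega_k^2\le Mq_k$. For $Y,Z\in\{P,Q\}$, let
$$D_{YZ}(k,l)=\langle G_k^Y-G_l^Z,Y_k-Z_l\rangle,\qquad D=D_{PP}+D_{PQ}+D_{QP}+D_{QQ}.$$
Finally, with $\bar x_k=((1-\varepsilon)P_k+Q_k)/(2-\varepsilon)$, define the energy
$$\mathcal E_k(z)=(1-\varepsilon)\|P_k-z\|^2+\|Q_k-z\|^2=(2-\varepsilon)\|\bar x_k-z\|^2+\frac{1-\varepsilon}{2-\varepsilon}\|d_k\|^2.\tag{3.6}$$

**Lemma 3.3.** *Let $e$ and $\varepsilon$ be sufficiently small in terms of $\kappa$, and put $\beta=\zeta^2/\varepsilon$. Then*
$$\|Y_{k+1}-Y_k+a^YG_k^Y\|\le\varphi_k:=\varepsilon\|d_k\|+M\varepsilon\omega_k,\quad Y\in\{P,Q\},\tag{3.7}$$
$$\min\{D(k,l),\ D_{PQ}(k,l)+M_1eD(k,l)\}\ge-M(\omega_k^2+\omega_l^2),\tag{3.8}$$
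*where $M_1$ is an absolute constant. Moreover, for a number $\upsilon=2+O(\varepsilon)$ independent of $k$,*
$$\mathcal E_{k+1}(z)\le\mathcal E_k(z)-2\upsilon\langle v,\bar x_k-z\rangle+(\beta+M)\|v\|^2-q_k,\quad\forall(z,v)\in B.\tag{3.9}$$

*Proof.* We omit $k$ when possible and divide the proof into four claims.

**Claim 1.** Inequality (3.7) holds.

We describe a cycle by updating an affine map $X:\mathbb R\to\mathscr H$. Initially, $X(0)=Q$ and $X(1)=P$. There are three kinds of updates.

- Before iteration $1$, replace $X(1)$ by $X(1-\varepsilon)$ and keep $X(0)$.
- Before iteration $12$, replace $X(0)$ by $X(\varepsilon)$ and keep $X(1)$.
- In iteration $i$, subtract $(m-m_{i-1})h_ig_i/\Delta_i$ from $X(m)$ for every $m$.

By (3.5) and induction, $w_i=X(m_i)$ just before iteration $i$, and $X(m_{i-1}),X(m_i)$ are the last two iterates just after it. In particular, the final pair $(X(1),X(0))$ is the next state. Iteration $i$ moves $X(1)$ by $-h_ia_i^Pg_i$ and $X(0)$ by $-h_ia_i^Qg_i$. Throughout the cycle, $X(1)-X(0)=d+O(\omega)$. Summing the updates gives (3.7). We also obtain
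$$y_i=X_i+O(\omega),\quad\text{where }X_i:=Q+m_id.\tag{3.10}$$

**Claim 2.** For $Y\in\{P,Q\}$,
$$\sum_i\gamma_i^Y\langle g_i,d\rangle\ge-Me\omega^2.\tag{3.11}$$

By (3.3), Lemma 2.3(ii) and (3.10),
$$D^{ij}(k,l):=\langle g_{k,i}-g_{l,j},X_{k,i}-X_{l,j}\rangle\ge-M(\omega_k^2+\omega_l^2).\tag{3.12}$$
For $l=k$, odd $i$ and even $j$, this gives $\langle g_i,d\rangle\ge\langle g_j,d\rangle-M\omega^2$. The numbers $\gamma_i^Y$ are $O(e)$, are nonnegative for odd $i$ and nonpositive for even $i$, and have sum zero. The claim follows.

**Claim 3.** Inequality (3.8) holds.

We have $\sum_i\pi_i^Y=1$ and $a^Y\pi_i^Y(X_i-Y)=-\gamma_i^Yd$. Therefore
$$\sum_i\pi_i^YX_i=Y,\qquad\sum_i\pi_i^Y\langle g_i,X_i-Y\rangle\le M\omega^2,\tag{3.13}$$
where the inequality uses (3.11). Expansion gives
$$\sum_{i,j}\pi_i^Y\pi_j^ZD^{ij}(k,l)=D_{YZ}(k,l)+\sum_i\pi_i^Y\langle g_{k,i},X_{k,i}-Y_k\rangle+\sum_j\pi_j^Z\langle g_{l,j},X_{l,j}-Z_l\rangle.$$
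For small $e$, we have $\pi_i:=\pi_i^P+\pi_i^Q\ge1/20$, and the negative part of $\pi_i^P\pi_j^Q$ is $O(e)$. Hence both $\pi_i\pi_j$ and $\pi_i^P\pi_j^Q+M_1e\pi_i\pi_j$ are nonnegative and bounded. Summing (3.12) with these weights and using (3.13) proves (3.8).

**Claim 4.** Inequality (3.9) holds.

We follow a weighted sum of $\|X(1)-z\|^2$ and $\|X(0)-z\|^2$. Its weights are $(1-\varepsilon,1)$ initially, $(1,1-\varepsilon)$ after the first replacement, and $(1-\varepsilon,1)$ after the second. By the identity for the squared norm of a convex combination, each replacement decreases the sum by $\varepsilon(1-\varepsilon)\|d+O(\omega)\|^2$.

Put $b_i=a_i^P+(1-\varepsilon)a_i^Q$ for $i\le11$, and $b_{12}=1$. Then $b_i=1+O(e+\varepsilon)\ge3/4$. One of $a_i^P,a_i^Q$ is $O(e)$ and the other is $1+O(e)$. Expanding around $w_i$, we find that iteration $i$, with output $x_i^+$, changes the sum by
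$$b_i\big(\|x_i^+-z\|^2-\|w_i-z\|^2\big)-2\big(\gamma_i^P+(1-\varepsilon)\gamma_i^Q\big)\langle g_i,d\rangle+O(e\omega^2).$$
This includes $i=12$, since $a_{12}^P=\gamma_{12}^P=\gamma_{12}^Q=0$ and $a_{12}^Q=1$.

Let $\upsilon=\sum_ib_ih_i=2+O(\varepsilon)$. By (3.10) and (3.13),
$$\sum_ib_ih_i(y_i-\bar x)=a^P(P-\bar x)+a^Q(Q-\bar x)+O(\omega)=\zeta d+O(\omega).$$
Now (3.2) and (3.11) show that $\mathcal E_{k+1}(z)-\mathcal E_k(z)+2\upsilon\langle v,\bar x-z\rangle$ is at most
$$2\zeta\|d\|\|v\|-2\varepsilon(1-\varepsilon)\|d\|^2-\frac{3\kappa}4\sum_i\rho_i^2+M\big(\omega\|v\|+\varepsilon\omega\|d\|+e\omega^2\big).$$
For small $e$, Young's inequality bounds the last term by $\frac\kappa2\sum_i\rho_i^2+M\varepsilon^2\|d\|^2+M\|v\|^2$. Also,
$$2\zeta\|d\|\|v\|-\varepsilon(1-M\varepsilon)\|d\|^2\le\frac{\beta\|v\|^2}{1-M\varepsilon}=(\beta+O(1))\|v\|^2,$$
because $\beta\varepsilon=\zeta^2\le1$. This proves (3.9). $\square$

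We shall apply (3.9) along a proximal trajectory. Let $(z_0,v_0)\in B$ with $\|v_0\|\le r$. Put $\upsilon'=\upsilon/(2-\varepsilon)$, $z_{k+1}=J_{\upsilon'B}z_k$ and $v_{k+1}=(z_k-z_{k+1})/\upsilon'$. Monotonicity gives $\|v_{k+1}\|\le\|v_k\|$. By (3.6),
$$\mathcal E_k(z_{k+1})-2\upsilon\langle v_{k+1},\bar x_k-z_{k+1}\rangle\le\mathcal E_k(z_k).$$
Consequently,
$$\mathcal E_{k+1}(z_{k+1})\le\mathcal E_k(z_k)+(\beta+M)r^2-q_k.\tag{3.14}$$
Such a trajectory can be started at any cycle.

### 3.3. Analysis of one scale

Fix a sufficiently large integer $K_0$, depending on $\kappa$. Take integers $K\ge K_0$ and $\sigma\ge1$, and a pattern such that
$$e\le K^{-5},\qquad\zeta\sigma\ge K^4.\tag{3.15}$$
Set
$$\varepsilon=\frac{\zeta K^2}\sigma,\qquad\ell=K\sigma,\qquad W=K\lceil\sigma/\zeta\rceil.$$
A *window* consists of $W$ consecutive cycles, and a *level* consists of $K^4$ consecutive windows. Note that
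$$\beta=\frac{\zeta\sigma}{K^2}\ge K^2,\qquad\varepsilon\le K^{-2},\qquad K\ell^2\le K^4W\beta\le2K\ell^2.\tag{3.16}$$

The next lemma converts small dissipation into a small value of $B$ nearby. The factor $1+M/K$ in it is essential, since a fixed factor larger than one would accumulate over the scales.

**Lemma 3.4.** *Let $s>0$, and consider a window with cycles $0,\dots,W-1$ such that $\sum_{k<W}q_k\le W\beta s^2$. Assume that $\|Y_k-Z_l\|\le M\sqrt K\ell s$ whenever $Y,Z\in\{P,Q\}$, $0\le k,l\le W$ and $|k-l|\le\sigma+2$. Then there are $k<W$ and $(z,v)\in B$ with*
$$\|v\|\le(1+M/K)s,\qquad\mathcal E_k(z)\le M\ell^2s^2.$$

*Proof.* Extend $P_k,Q_k$ to $[0,W]$ by linear interpolation. Extend $G_k^Y,\omega_k,\varphi_k$ as step functions, and define $D_{YZ}(t,t')$ and $D(t,t')$ by the same formulas as before. By (3.7), $\|\dot Y+a^YG^Y\|\le\varphi$. Since $\|Y(t)-Y_{\lfloor t\rfloor}\|\le M\omega(t)$, inequality (3.8) persists. Thus, for a suitable $M$,
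$$\Psi(t,t'):=M_1eD(t,t')+M\big(\omega(t)^2+\omega(t')^2\big)\ge\max\{0,-D_{PQ}(t,t')\}.$$
The assumption on $q_k$ and the Cauchy–Schwarz inequality give the following bounds for means over the window:
$$\operatorname{mean}\|d_k\|\le\frac{\sigma s}{K^2},\qquad\operatorname{mean}\omega^2\le M\beta s^2,\qquad\operatorname{mean}\varphi\le(1+M/K)\zeta s.\tag{3.17}$$
In particular, the mean of $\omega$ is at most $M\sigma s/K^2$.

**Claim 1.** On $\Omega=[0,W-\sigma]\times[0,\sigma]$,
$$\iint_\Omega\Psi(t,t+u)\,dt\,du\le M\zeta W\sigma^2s^2/K^2.\tag{3.18}$$

Put $R_1=\sqrt K\ell s$ and $\Phi(t,u)=\frac12\|Y(t)-Z(t+u)\|^2\le MR_1^2$. Almost everywhere,
$$\frac1{a^Y}\partial_t\Phi+\Big(\frac1{a^Z}-\frac1{a^Y}\Big)\partial_u\Phi=-D_{YZ}(t,t+u)+O\big(R_1(\varphi(t)+\varphi(t+u))\big).$$
The coefficient of $\partial_u\Phi$ is $O(\zeta)$. Integration over $\Omega$ gives
$$\iint_\Omega D_{YZ}\le M(\sigma+\zeta W)R_1^2+MR_1\sigma W\zeta s\le M\zeta WR_1^2.$$
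Sum over $Y$ and $Z$. Since $eR_1^2\le\sigma^2s^2/K^2$ and $\sigma\beta=\zeta\sigma^2/K^2$, we obtain (3.18).

**Claim 2.** Let $\mathcal I=[W/K,W-2W/K)$. For each integer $u\in[0,\sigma]$, the mean of $\|\bar x_{k+u}-\bar x_k\|$ over the integers $k\in\mathcal I$ is at most $(1+M/K)\sigma s$.

For $t\in\mathcal I$ and $0\le u'\le u$, put
$$t_1=t-\frac{a^Q(u-u')}{2\zeta},\qquad t_2=t_1+u',\qquad F(u')=\|P(t_1)-Q(t_2)\|.$$
Then $(t_1,u')\in\Omega$. The derivatives of $t_1$ and $t_2$ with respect to $u'$ are $a^Q/(2\zeta)$ and $a^P/(2\zeta)$. Since $a^Pa^Q\le1$,
$$FF'\le\frac{\Psi(t_1,t_2)}{2\zeta}+F\,\frac{a^Q\varphi(t_1)+a^P\varphi(t_2)}{2\zeta}.$$
Lemma 2.4 yields
$$\|P(t)-Q(t+u)\|\le F(0)+\Big(\frac1\zeta\int_0^u\Psi(t_1,t_2)\,du'\Big)^{1/2}+\int_0^u\frac{a^Q\varphi(t_1)+a^P\varphi(t_2)}{2\zeta}\,du'.$$
We average over $t\in\mathcal I$, an interval of length $(1-3/K)W$. At $u'=0$ we have $t_1=t_2$, so (3.17) bounds the mean of the first term by $M\sigma s/K^2$. By (3.18) and Jensen's inequality, the mean of the second is at most $M\sigma s/K$. By (3.17) and $a^P+a^Q=2$, the mean of the third is at most $(1+M/K)\sigma s$.

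Finally, for $k=\lfloor t\rfloor$, replacing $P(t)$ and $Q(t+u)$ by $\bar x_k$ and $\bar x_{k+u}$ causes an error with mean at most $M\sigma s/K^2$. This proves the claim.

**Claim 3.** The required pair $(z,v)$ exists.

By Claim 2 and (3.17), some integer $k\in\mathcal I$ satisfies
$$\frac{\|\bar x_{k+\sigma}-\bar x_k\|}\sigma+\frac1{\sigma\ell}\sum_{u=0}^{\sigma-1}\|\bar x_{k+u}-\bar x_k\|+\frac{\|d_k\|}\sigma\le(1+M/K)s.\tag{3.19}$$
Take $z=J_{\ell B}\bar x_k$ and $v=(\bar x_k-z)/\ell$. Summing (3.9) over $\sigma$ cycles gives
$$\mathcal E_{k+\sigma}(z)-\mathcal E_k(z)\le-2\upsilon\sigma\ell\|v\|^2+2\upsilon\|v\|\sum_{u=0}^{\sigma-1}\|\bar x_{k+u}-\bar x_k\|+\sigma(\beta+M)\|v\|^2.$$
By (3.6), the left side is at least $-4\ell\|v\|\|\bar x_{k+\sigma}-\bar x_k\|-\|d_k\|^2$. Divide by $2\upsilon\sigma\ell$ and use (3.19) to get
$$(1-M/K)\|v\|^2\le(1+M/K)s\|v\|+Ms^2/K.$$
Hence $\|v\|\le(1+M/K)s$ with a larger $M$. Moreover, $\mathcal E_k(z)\le2\ell^2\|v\|^2+\|d_k\|^2\le M\ell^2s^2$. $\square$

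We call a state $(P,Q)$ *$(r,E)$-controlled* if some $(z,v)\in B$ satisfies $\|v\|\le r$ and $\|P-z\|^2+\|Q-z\|^2\le E$.

**Lemma 3.5.** *Let the initial state of a level be $(r,E)$-controlled, with $s^2:=r^2+E/(K\ell^2)>0$. Then the final state is $((1+M/K)s,\,M\ell^2s^2)$-controlled. Moreover, $q_k\le M\beta s^2$ for some cycle of the level.*

*Proof.* Apply (3.14) from the start of the level. By (3.16),
$$\mathcal E_k(z_k)\le MK\ell^2s^2,\qquad\sum_kq_k\le K^4W\beta\hat s^2,\quad\text{where }\hat s=(1+M/K)s.$$
The second bound proves the last assertion. Since $\|z_{k+1}-z_k\|\le Ms$, the first bound verifies the distance assumption of Lemma 3.4 in every window.

At least one window satisfies $\sum q_k\le W\beta\hat s^2$. Apply Lemma 3.4 to the *last* such window. It gives a cycle $k$ and a pair $(z,v)$ with $\|v\|\le r':=(1+M/K)\hat s$ and $\mathcal E_k(z)\le M\ell^2s^2$. Start a new proximal trajectory from this pair at cycle $k$.

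By (3.14), the rest of this window increases the energy by at most $W(\beta+M)r'^2\le M\ell^2s^2$. Each later window increases it by at most
$$W\big((\beta+M)r'^2-\beta\hat s^2\big)\le MW\beta s^2/K.$$
There are fewer than $K^4$ later windows, so (3.16) bounds the final energy by $M\ell^2s^2$. This completes the proof. $\square$

### 3.4. Accelerated and linear convergence

From now on, $M$ may also depend on $K_0$. For integers $J\ge0$ and $\sigma_*\ge1$, a *block* consists of levels $j=0,\dots,J$ with
$$K_j=K_0(1+\min\{j,J-j\})^2,\qquad\sigma_j=2^{J-j}\sigma_*,\tag{3.20}$$
and with patterns that satisfy (3.15).

**Lemma 3.6.** *Suppose that both points of the initial state of a block lie within distance $R>0$ of $p$. Put $s=R/\sigma_0$. Then:*

*(i) all iterates of the block lie within distance $MR$ of $p$;*

*(ii) the final state of level $j$ is $(Ms,M\ell_j^2s^2)$-controlled;*

*(iii) some cycle of the last level satisfies $q_k\le M\beta_Js^2$.*

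*Proof.* By (3.9), $\mathcal E_k(p)$ does not increase within a level, and it dominates $q_k$. A change of level multiplies it by at most $(1-\varepsilon_j)^{-1}$. Since $\sum_j\varepsilon_j\le\sum_j1/K_j\le4/K_0$, assertion (i) follows.

The initial state is $(0,2R^2)$-controlled. Let $s_j$ be the number obtained at level $j$ by successive applications of Lemma 3.5. Then $s_0\le Ms$. Since $\ell_j\le8\ell_{j+1}$ and $K_j\le4K_{j+1}$,
$$s_{j+1}^2\le(1+M/K_j)^2s_j^2+\frac{M\ell_j^2s_j^2}{K_{j+1}\ell_{j+1}^2}=\big(1+O(1/K_j)\big)s_j^2.$$
The product of these factors is bounded independently of $J$. Hence $s_j\le Ms$ for all $j$, which proves (ii) and (iii). $\square$

We can now prove the main result. The case $R=0$ is trivial and is omitted below.

**Theorem 3.1.** *Let $\kappa\in(0,1]$ and $\eta\in(0,1)$. For every $N\ge1$, there are*
$$\theta_1,\dots,\theta_N\in[-1-\eta,-1+\eta],$$
*depending only on $N,\kappa,\eta$, such that every inertial $\kappa$-sequence with these parameters and $h_n\equiv h$ satisfies*
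$$\operatorname{res}(x_{N+1})+\|x_{N+1}-x_N\|\le\frac{MR}N,\qquad\max_{n\le N+1}\|x_n-p\|\le MR.$$
*Here $M$ depends only on $\kappa$ and $\eta$. In particular, this holds for Algorithm 3.1 with a constant step size under (A1)–(A4) and (C1).*

*Proof.* At level $j$, use the pattern of Lemma 3.2(ii) with defect $K_j^{-5}$, so that $\zeta_j\ge K_j^{-10}/M$. For large $K_0$, all parameters (3.5) lie within $\eta$ of $-1$. Condition (3.15) holds if $\sigma_j\ge MK_j^{14}$. Since $K_j\le K_0(1+J-j)^2$, this is achieved with $\sigma_*$ independent of $J$. The number of iterations of the block is
$$12\sum_jK_j^5\lceil\sigma_j/\zeta_j\rceil\le M\sigma_0\sum_{j\ge0}(1+j)^{30}2^{-j}\le M_22^J.$$

If $N\ge M_2$, take the largest $J$ with $M_22^J\le N$. Place the block at the end of the $N$ iterations, and use $\theta_n=-1$ before it. By (3.2), the preliminary iterates stay within distance $R$ of $p$. Since $\ell_J=K_0\sigma_*$ is a constant, Lemma 3.6 shows that the final state is $(MR/N,MR^2/N^2)$-controlled. Lemma 2.3(i) and Lemma 3.6(i) give the result.

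If $N<M_2$, use $\theta_n=-1$ throughout. Then all iterates stay within distance $R$ of $p$, which suffices. $\square$

The horizon need not be known if one keeps the best iterate.

**Corollary 3.1.** *There is one infinite sequence $\{\theta_n\}\subset[-1-\eta,-1+\eta]$, depending only on $\kappa$ and $\eta$, for which every inertial $\kappa$-sequence with $h_n\equiv h$ satisfies $\min_{n\le N+1}\operatorname{res}(x_n)\le MR/N$ for all $N\ge1$.*

*Proof.* Run the preceding blocks for $J=0,1,2,\dots$ in succession. It suffices to show that their initial states stay within distance $MR$ of $p$.

The quantity $\mathcal N=\mathcal E_k(p)/(2-\varepsilon)$ is a convex combination of $\|P_k-p\|^2$ and $\|Q_k-p\|^2$, and it does not increase within a level. Replacing $\varepsilon$ by $\varepsilon'$ changes it by at most $M\max\{\varepsilon,\varepsilon'\}\|d_k\|\sqrt{\mathcal N}$.

Let $\mathcal N_J$ be its value at the start of block $J$. At the end of level $j$, Lemma 3.6 gives $\mathcal N\le M\mathcal N_J$ and $\|d_k\|\le M\ell_j2^{-J}\sqrt{\mathcal N_J}$. Also, $\max\{\varepsilon,\varepsilon'\}\ell_j\le MK_j^3$. Thus $\mathcal N_{J+1}\le(1+M(J+1)^72^{-J})\mathcal N_J$, and the product of these factors converges. $\square$

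Parameters below $-1$ can be avoided if the step sizes are non-monotonic.

**Theorem 3.2.** *Let $\zeta\in[0,1/2]$, $N\ge1$ and $h_n=(1-(-1)^{N-n}\zeta)h$. There are $\theta_1,\dots,\theta_N\in[-1,0]$, depending only on $N,\kappa,\zeta$, such that every inertial $\kappa$-sequence with these parameters satisfies*
$$\min_{n\le N+1}\operatorname{res}(x_n)\le\frac{MR}{\sqrt N+\zeta N}.$$
*If $\zeta>0$, then also $\operatorname{res}(x_{N+1})\le MR/(\zeta^2N)$. The constant $M$ depends only on $\kappa$.*

*Proof.* By (3.4) and Lemma 2.3(i), $\operatorname{res}(x_{n+1})\le M\rho_n$. For $\zeta>0$, use the pattern of Lemma 3.2(i) at every level. Condition (3.15) holds with $\sigma_*=\lceil M/\zeta\rceil$, and the block has at most $M_32^J/\zeta^2$ iterations.

Suppose that $\zeta^2N\ge M_3$. Take the largest $J$ with $M_32^J\le\zeta^2N$, and place the block at the end as before. In Lemma 3.6, we then have $s\le MR/(\zeta N)$, $\beta_J\le M$ and $\ell_J\le M/\zeta$. Assertions (iii) and (ii) of that lemma give the two bounds.

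If $\zeta^2N<M_3$, take $\theta_n=0$. Then (3.2) gives $\kappa\sum_{n\le N}\rho_n^2\le R^2$ and $\operatorname{res}(x_{N+1})\le R$. These inequalities imply both bounds. $\square$

**Theorem 3.3.** *Assume that $\operatorname{dist}(x,B^{-1}0)\le\varrho\operatorname{res}(x)$ for all $x\in\mathscr H$, where $\varrho\ge1$. Then there is a periodic sequence $\{\theta_n\}\subset[-1-\eta,-1+\eta]$, depending only on $\varrho,\kappa,\eta$, such that every inertial $\kappa$-sequence with these parameters and $h_n\equiv h$ converges to a zero $x^*$ of $B$, with*
$$\|x_n-x^*\|\le MR\,2^{-n/(M\varrho)}.$$

*Proof.* Repeat the parameters of Theorem 3.1 with $N=\lceil2M\varrho\rceil$. At the start of the $k$th repetition, let $R^{(k)}$ be the infimum of $\max\{\|x_{n-1}-z\|,\|x_n-z\|\}$ over $z\in B^{-1}0$. Theorem 3.1 and the error bound give $R^{(k+1)}\le M\varrho R^{(k)}/N\le R^{(k)}/2$. The iterates of that repetition have diameter at most $2MR^{(k)}$. Hence the sequence is Cauchy with the stated rate, and its limit lies in the closed set $B^{-1}0$. $\square$

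**Remark 3.1.** The constant $c$ need not be known. Lemma 3.1 uses it only through the inequality
$$2\lambda_n[f(w_n,x_{n+1})-f(w_n,y_n)-f(y_n,x_{n+1})]\le\mu\rho_n^2.$$
If this test fails, one can halve the step sizes and restart from $x_0,x_1$. By (A2), this happens only finitely often.

### 3.5. Lower bounds

Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathrm i$ be the imaginary unit. Take $C=\mathbb C$, $Ax=\mathrm i\nu x$ with $\nu>0$, and $f(x,y)=\langle Ax,y-x\rangle$. Conditions (A1)–(A4) hold with $c=\nu/2$, and the only solution is $0$. If $\lambda_n,h_n\le\Lambda$, then Algorithm 3.1 becomes
$$x_{n+1}=\Gamma_nw_n,\qquad|\Gamma_n-1+\mathrm ih_n\nu|\le\Lambda h_n\nu^2,\qquad0<h_n\le\Lambda,\tag{3.21}$$
because $\Gamma_n=1-\mathrm ih_n\nu-h_n\lambda_n\nu^2$. The next theorem holds for every parameter sequence in the stated ranges, so it covers adaptive and random choices.

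**Theorem 3.4.** *Let (3.1) and (3.21) hold, with $x_0=x_1\ne0$.*

*(i) If all $\theta_n\ge0$ and $\Lambda\nu\le1/3$, then $|x_{n+1}|\ge(1-\Lambda^2\nu^2)|x_n|$ for all $n$. In particular, $\nu=1/(3\Lambda\sqrt N)$ gives*
$$\min_{n\le N+1}|Ax_n|\ge\frac{|x_1|}{4\Lambda\sqrt N}.$$

*(ii) For each $\bar\theta\in[0,1)$, there is $c_0\in(0,1)$ with the following property. If all $\theta_n\in[-1,\bar\theta]$, $\sum_{n<N}|h_{n+1}-h_n|\le\Lambda V$, and $\nu=c_0/(\Lambda(\sqrt N+V))$, then*
$$\min_{n\le N+1}|Ax_n|\ge\frac{c_0|x_1|}{2\Lambda(\sqrt N+V)}.$$

*Proof.* By scaling, we may take $\Lambda=1$.

(i) Put $\phi=\arcsin\nu\le\pi/6$, and let $\Sigma$ be the closed convex cone of complex numbers with arguments in $[-\pi/2-\phi,0]$. Every $u\in\Sigma$ satisfies
$$1+u\in\Sigma,\qquad u/(1+u)\in\Sigma,\qquad|1+u|\ge\cos\phi.$$
By (3.21), $\Gamma_n-1\in\Sigma$ and $|\Gamma_n-1|\le1/2$. Thus $\arg\Gamma_n\in[-\pi/6,0]$.

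We show by induction that $\xi_n=1-x_{n-1}/x_n\in\Sigma$. We have $\xi_1=0$. If $\xi_n\in\Sigma$, then $x_{n+1}/x_n=\Gamma_n(1+\theta_n\xi_n)$ has modulus at least $\cos^2\phi=1-\nu^2$ and argument in $[-\pi,0]$. Hence $\operatorname{Im}\xi_{n+1}\le0$. Moreover,
$$\xi_{n+1}=\Gamma_n^{-1}\Big(\Gamma_n-1+\frac{\theta_n\xi_n}{1+\theta_n\xi_n}\Big)$$
has argument in $[-\pi/2-\phi,\pi/6]$. Therefore $\xi_{n+1}\in\Sigma$, and the first assertion follows. The second follows from $(1-1/(9N))^N\ge8/9$.

(ii) Here constants depend only on $\bar\theta$. Write $x_n=\exp(L_n)x_{n-1}$, with $L_1=0$ and
$$L_{n+1}=\log\Gamma_n+\log\big(1+\theta_n(1-\exp(-L_n))\big).$$
We argue by induction, assuming that $|L_1|,\dots,|L_n|$ are below a small constant $c_1$. The function $\log(1+\theta(1-\exp(-L)))-\theta L$ vanishes at $\theta=-1$, and its derivative in $\theta$ is $O(|L|^2)$. With $t_n=1-|\theta_n|$, we have $1+\theta_n\le Mt_n$. Therefore
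$$L_{n+1}=\theta_nL_n-\mathrm ih_n\nu+r_n,\qquad|r_n|\le M(\nu^2+t_n|L_n|^2).\tag{3.22}$$
Put $h_0=h_1$, $Z_n=L_n+\mathrm ih_{n-1}\nu/2$ and $b_n=\nu|h_n-h_{n-1}|+\nu^2$. For small $c_1$, formula (3.22) gives
$$|Z_{n+1}|\le(1-t_n/2)|Z_n|+M_4(t_n\nu+b_n),$$
with $M_4\ge1$. Hence $Y_n=\max\{|Z_n|-2M_4\nu,0\}$ satisfies $Y_1=0$ and $Y_{n+1}\le(1-t_n/2)Y_n+M_4b_n$. Since $\sum_{n\le N}b_n\le2c_0$, we obtain $Y_{n+1}\le Mc_0$ and $\sum_{k\le n}t_kY_k\le Mc_0$. For small $c_0$, this closes the induction and gives $\sum_{n\le N}|r_n|\le Mc_0^2$.

Taking real parts in (3.22), we find
$$\log\frac{|x_{n+1}|}{|x_1|}=\sum_{k=1}^n(1+\theta_{k+1}+\dots+\theta_{k+1}\cdots\theta_n)\operatorname{Re}r_k.$$
Let $b=1/(1-\bar\theta)$. The interval $[1-b,b]$ contains $1$ and is mapped into itself by $t\mapsto1+\theta t$ for every $\theta\in[-1,\bar\theta]$. Thus each coefficient above has modulus at most $b$. For small $c_0$, we conclude that $|x_{n+1}|\ge|x_1|/2$ for all $n\le N$. $\square$

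**Corollary 3.2.** *Fix $c,\mu,\delta$ as in (C1), $\bar\theta\in[0,1)$ and $h=\delta\mu/(4c)$. Let $\zeta\in[0,1]$. Consider Algorithm 3.1 with $x_0=x_1$ and parameters subject to*
$$\text{(C1)},\qquad\theta_n\in[-1,\bar\theta],\qquad\lambda_{n+1}\le(1+\zeta)\lambda_n.$$
*Over the problems satisfying (A1)–(A4), the smallest attainable worst-case value of $\min_{n\le N+1}\operatorname{res}(x_n)/R$ is*
$$\Theta\Big(\frac1{\sqrt N+\zeta N}\Big),$$
*with constants depending only on $\mu,\delta,\bar\theta$. This is true both for prescribed and for adaptive parameters.*

*Proof.* The upper bound is Theorem 3.2 with $\zeta/3$ in place of $\zeta$. For the lower bound, take $\Lambda=1/c$. The total variation of $h_1,\dots,h_N$ is at most $\Lambda(1+2\zeta N)$. Apply Theorem 3.4(ii), noting that $\nu\le c$ and $\operatorname{res}(x)=h|Ax|/\sqrt{1+h^2\nu^2}\ge h|Ax|/2$. $\square$

**Remark 3.2.** We have the following observations.

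(i) The rule in [7] gives $\lambda_{n+1}\le\xi_n\lambda_n$ with $\prod_n\xi_n<\infty$, and its inertia is positive. By Theorem 3.4(i), Algorithm 3.4 of [7] therefore does not improve the worst-case order $N^{-1/2}$ on monotone problems.

(ii) For small $\nu$, the rotation satisfies the error bound of Theorem 3.3 with $\varrho$ of order $1/(h\nu)$. If $\Lambda$ is comparable to $h$, nonnegative inertia needs at least order $\varrho^2$ iterations to halve the distance to the solution. Theorem 3.3 needs order $\varrho$.

## 4. APPLICATIONS TO VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

In this section, $w_n$ is defined by (3.1), the $\theta_n$ are those of Theorem 3.1 for the indicated $\kappa$, and $R$ is measured from any solution.

**Corollary 4.1.** *Let $A$ be $L$-Lipschitz on $\mathscr H$ and monotone on $C$, and assume that the variational inequality for $A$ on $C$ has a solution. Take $0<\lambda L\le\mu<1$, $\delta\in(0,2/(1+\mu))$ and $\kappa$ as in Lemma 3.1. Let*
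$$y_n=P_C(w_n-\lambda Aw_n),\qquad x_{n+1}=P_{T_n}(w_n-\delta\lambda Ay_n),$$
*where $T_n=\{y:\langle w_n-\lambda Aw_n-y_n,y-y_n\rangle\le0\}$. Then*
$$\|x_{N+1}-P_C(x_{N+1}-\delta\lambda Ax_{N+1})\|\le MR/N.$$

*Proof.* This is Algorithm 3.1 for $f(x,y)=\langle Ax,y-x\rangle$, with $c=L/2$ and $h=\delta\lambda$. The point $z=J_{hB_f}x$ satisfies $z=P_C(x-hAz)$. Hence $\|x-P_C(x-hAx)\|\le(1+hL)\operatorname{res}(x)$, and Theorem 3.1 applies. $\square$

The next result concerns the inertial proximal algorithm [6] and the inertial Mann iteration [24].

**Corollary 4.2.** *(i) Let $B$ be maximal monotone with a zero, and let $x_{n+1}=J_{hB}w_n$ with a fixed $h>0$. With $\kappa=1$, one has $\|x_{N+1}-J_{hB}x_{N+1}\|\le MR/N$.*

*(ii) Let $S:\mathscr H\to\mathscr H$ be nonexpansive with a fixed point, and let $x_{n+1}=(1-\alpha)w_n+\alpha Sw_n$ with a fixed $\alpha\in(0,1)$. With $\kappa=2\alpha(1-\alpha)$, one has $\|x_{N+1}-Sx_{N+1}\|\le MR/N$, where $M$ depends only on $\alpha$ and $\eta$.*

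*Proof.* In (i), monotonicity gives (3.2) with $y_n=x_{n+1}$.

In (ii), $(I+S)/2=J_B$ for a maximal monotone operator $B$; see [21]. Put $y_n=J_Bw_n$ and $h=2\alpha$. Then
$$\|x_{n+1}-z\|^2=\|w_n-z\|^2-2h\langle w_n-y_n,y_n-z\rangle-h(2-h)\|w_n-y_n\|^2.$$
Since $(y_n,w_n-y_n)\in B$ and $\rho_n^2\le2\|w_n-y_n\|^2$, inequality (3.2) follows. Lemma 2.3(i) gives $\|x-Sx\|\le2(1+2/h)\operatorname{res}(x)$. Theorem 3.1 now yields both assertions. $\square$

**Remark 4.1.** For $B=\mathrm i\nu$ and $S=2J_B-I$, these two iterations satisfy (3.21), with $\Lambda=h$ and $\Lambda=2$, respectively. Hence neither improves the order $N^{-1/2}$ when all $\theta_n\ge0$, or when all $\theta_n\in[-1,\bar\theta]$ with $\bar\theta<1$. The order $1/N$ in Corollaries 4.1 and 4.2 is optimal among deterministic methods in spaces of sufficiently large dimension [10, 11].

## 5. CONCLUSIONS

We proved that the usual inertial term suffices to attain the optimal residual order $1/N$ for monotone equilibrium problems of Lipschitz type, monotone inclusions and nonexpansive fixed point problems. The step size can be constant, and the inertial parameters oscillate around $-1$. With bounded step sizes, nonnegative inertia cannot improve the order $N^{-1/2}$. For inertia in $[-1,\bar\theta]$ with $0\le\bar\theta<1$, the permitted growth of admissible step sizes determines the exact order of the best residual.

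The constants in our construction are very large, and we make no claim about its practical efficiency. The upper bounds use monotonicity and do not cover pseudomonotone bifunctions or common solution problems. The lower bounds do not cover unbounded step sizes.
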